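# Exact minimax optimality of online learning with a parameterized loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the kernel regularized online algorithm with the loss $V_\sigma(u)=\sigma\sqrt{\sigma^2+u^2}-\sigma^2$. For every bounded kernel and every sample size $T$, the minimax mean square error of learning the regularized risk minimizer is shown to be exactly $\kappa^2\sigma^2\lambda^{-2}(1+\sqrt T)^{-2}$. A scalar multiple of the last iterate attains this value, so no online or batch method has a smaller worst-case error. We also find the optimal exponential decay rate of the failure probability, for every accuracy and every proportion of outliers, and show that the online algorithm attains it. For bounded outputs we determine the sharp leading constants, including the one for polynomially decaying step sizes.

**Keywords:** online learning; parameterized loss; exact minimax risk; error exponent; reproducing kernel Hilbert space

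**Mathematics Subject Classification:** 62C20, 62L20, 68Q32, 90C25

## 1. Introduction

Let $X\subset\mathbf R^d$ be a Borel set of inputs and let $Z=X\times\mathbf R$. For $0<M\le\infty$, denote by $\mathcal P_M$ the set of Borel probability measures on $Z$ under which $|y|\le M$. Thus $\mathcal P_\infty$ contains all distributions, with no moment condition. Unless stated otherwise, the observations $z_t=(x_t,y_t)$ are independent with a common law $\rho\in\mathcal P_M$.

Let $K$ be a continuous, symmetric, positive semidefinite kernel on $X$ with $0<\kappa:=\sup_x\sqrt{K(x,x)}<\infty$. Its reproducing kernel Hilbert space $\mathcal H_K$ contains the functions $K_x=K(x,\cdot)$, and $f(x)=\langle f,K_x\rangle_K$ for $f\in\mathcal H_K$ (see [1]).

A loss with bounded derivative limits the influence of outliers. We consider the loss with scale parameter $\sigma>0$ used in [2, 3], also known as the pseudo-Huber loss:
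$$V_\sigma(u)=\sigma\sqrt{\sigma^2+u^2}-\sigma^2,\qquad \psi(u):=V_\sigma'(u)=\frac{u}{\sqrt{1+(u/\sigma)^2}}.$$
For $\lambda>0$, the function to be learned is
$$f_\lambda^\sigma=\arg\min_{f\in\mathcal H_K}\Big\{\int_Z\big(V_\sigma(y-f(x))-V_\sigma(y)\big)\,d\rho+\frac\lambda2\|f\|_K^2\Big\}.\tag{1.1}$$
Subtracting $V_\sigma(y)$ only serves to make the integral finite for every $\rho$.

Regularized online algorithms approximate such a minimizer by one gradient step per observation (see e.g., [4, 5]). With step sizes $\eta_t>0$, the learning sequence is
$$f_1=0,\qquad f_{t+1}=f_t-\eta_t\big(\lambda f_t-\psi(y_t-f_t(x_t))K_{x_t}\big).\tag{1.2}$$

Wang [3] analyzed (1.2) for $M<\infty$ and $\sigma,\lambda\le1$. For $\eta_t=t^{-\theta}/C$ with $0<\theta<1$ and $C\ge\lambda+4(\kappa^2+1)$, Theorem 2.2 of [3] bounds the sample error $\mathbb E\|f_{T+1}-f_\lambda^\sigma\|_K^2$ by
$$\frac{144M\sigma(\kappa^2+1)}{\lambda C}\,T^{-\theta}\tag{1.3}$$
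plus a rapidly decreasing term. With step sizes of order $1/(\lambda t)$, the general theory of strongly convex stochastic optimization gives the order $\kappa^2\sigma^2/(\lambda^2T)$, together with high probability bounds and lower bounds of order $1/T$ [6–9]. These results identify the order of the error. They do not identify its smallest possible value, and they leave open whether a method that stores the whole sample can do better.

In this paper we answer both questions. We prove that, for every $K$, $\sigma$, $\lambda$ and $T$,
$$\inf_{\hat f}\sup_{\rho\in\mathcal P_\infty}\mathbb E\|\hat f-f_\lambda^\sigma\|_K^2=\frac{\kappa^2\sigma^2}{\lambda^2(1+\sqrt T)^2},$$
and that one pass of (1.2), followed by a rescaling, attains the infimum. With a different tuning, (1.2) attains the best possible error exponent, even if a proportion of the observations is replaced by arbitrary outliers. We also replace (1.3) by the true worst-case asymptotics.

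Section 2 states these results and Section 3 proves them. Section 4 relates them to earlier work, and Section 5 concludes with open questions.

Throughout, $u_+=\max\{u,0\}$, and $\mathbb E_t$ is the expectation conditional on $z_1,\dots,z_{t-1}$. An estimator is any measurable map $\hat f:Z^T\to\mathcal H_K$. The symbol $\sup_K$ refers to all kernels on $X$ with the given value of $\kappa$, and $X$ is assumed infinite whenever it is used.

## 2. The main results

The results involve the constants
$$R=\frac{\kappa\sigma}{\lambda},\qquad R_M=\frac{\kappa\psi(M)}{\lambda},\qquad \ell=\frac{\psi(M)}{M}=\frac{\sigma}{\sqrt{\sigma^2+M^2}},\qquad q=\frac{\kappa^2\ell}{\lambda},\qquad p=\frac{\kappa^2\ell^3}{\lambda}.$$
For $M=\infty$ we set $\psi(M)=\sigma$, $R_M=R$ and $\ell=q=p=0$.

### 2.1. The convergence of the learning sequence

We begin with the last iterate of (1.2) under general step sizes. Put $a_t=\lambda\eta_t$ and
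$$w_0=\prod_{j=1}^T(1-a_j),\qquad w_t=a_t\prod_{j=t+1}^T(1-a_j),\qquad W_T=\Big(\sum_{t=1}^Tw_t^2\Big)^{1/2},$$
$$B_T(p)=w_0+2(1+p)\sum_{t=2}^T(w_t-w_{t-1})_++p\sum_{t=1}^T\frac{a_tw_t}{1-a_t}.$$

**Theorem 2.1.** *Let $0<M\le\infty$ and $\rho\in\mathcal P_M$, and suppose that $0<a_t\le1/\max\{2,1+p\}$ for $t\le T$. Then*
$$\big(\mathbb E\|f_{T+1}-f_\lambda^\sigma\|_K^2\big)^{1/2}\le R_MW_T+B_T(p)\|f_\lambda^\sigma\|_K.\tag{2.1}$$
*For $0<\delta<1$, with probability at least $1-\delta$,*
$$\|f_{T+1}-f_\lambda^\sigma\|_K\le RW_T\sqrt{2\log(2/\delta)}+B_T(0)\|f_\lambda^\sigma\|_K.\tag{2.2}$$
*The first term of (2.1) cannot be reduced, since*
$$\sup_K\ \sup_{\rho\in\mathcal P_M:\ f_\lambda^\sigma=0}\mathbb E\|f_{T+1}-f_\lambda^\sigma\|_K^2=R_M^2W_T^2.\tag{2.3}$$

For the step sizes of [3], this gives the following sharp form of (1.3).

**Corollary 2.1.** *Fix $\kappa$, $0<\theta<1$, $0\le\alpha<1-\theta$ and $C\ge2+\kappa^2$, and let $\eta_t=t^{-\theta}/C$. As $T\to\infty$,*
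$$\sup_K\sup_{\rho\in\mathcal P_M}\mathbb E\|f_{T+1}-f_\lambda^\sigma\|_K^2=(1+o(1))\,\frac{\kappa^2}{2\lambda C}\cdot\frac{\sigma^2}{1+\sigma^2/M^2}\,T^{-\theta},\tag{2.4}$$
*uniformly in $\sigma>0$, $0<M\le\infty$ and $T^{-\alpha}\le\lambda\le1$.*

**Remark 1.** The factor $M\sigma$ in (1.3) is thus replaced by one of order $\min\{\sigma,M\}^2$. A term quadratic in $\sigma$ already occurs in the intermediate Lemma 3.4 of [3]. Asymptotically, that term exceeds (2.4) by the factor $8(1+\sigma^2/M^2)$.

### 2.2. Error analysis

We now compare (1.2) with all other methods. Define the minimax sample error
$$\mathcal R_T(K,M)=\inf_{\hat f}\sup_{\rho\in\mathcal P_M}\mathbb E\|\hat f-f_\lambda^\sigma\|_K^2.$$

**Theorem 2.2.** *For every kernel $K$, all $\sigma,\lambda>0$ and every $T\ge1$,*
$$\mathcal R_T(K,\infty)=\frac{\kappa^2\sigma^2}{\lambda^2(1+\sqrt T)^2}.\tag{2.5}$$
*The infimum is attained by the algorithm (1.2) with step sizes and output*
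$$\eta_t=\frac1{\lambda(t+1+\sqrt T)},\qquad \hat f_T=\Big(1+\frac1{T+\sqrt T}\Big)f_{T+1}.\tag{2.6}$$
*Moreover, for $M<\infty$,*
$$\frac1{(1+\sigma^2/M^2)(1+q)^2}\le\frac{\mathcal R_T(K,M)}{\mathcal R_T(K,\infty)}\le1.\tag{2.7}$$

By (2.7), the value (2.5) is also the supremum of $\mathcal R_T(K,M)$ over finite $M$. It is accurate for a given $M$, uniformly in $T$, when $\sigma/M$ and $q$ are small. The next theorem covers bounded outputs for all values of the parameters.

**Theorem 2.3.** *Let $M<\infty$ and $b=\max\{1,q\}$. Then*
$$\frac{R_M^2}{12(T+b)}\le\sup_K\mathcal R_T(K,M)\le\frac{8R_M^2}{T+b}.\tag{2.8}$$
*If $T/b\to\infty$, with the parameters otherwise varying freely, then*
$$\sup_K\mathcal R_T(K,M)=(1+o(1))\frac{\kappa^2\sigma^2M^2}{\lambda^2(\sigma^2+M^2)\,T}.\tag{2.9}$$
*Both upper bounds hold for the last iterate of (1.2) with $\eta_t=1/(\lambda(t+b))$.*

Finally we turn to outliers. Call the observations *$\varepsilon$-contaminated* if, given the past, $z_t$ has law $(1-\varepsilon)\rho+\varepsilon Q_t$, where $Q_t$ is an arbitrary probability measure on $Z$ that may depend on the past. The target $f_\lambda^\sigma$ is still defined by $\rho$ and $\lambda$. The case $\varepsilon=0$ is ordinary sampling.

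We measure accuracy in units of $R$. Since $\|f_\lambda^\sigma\|_K\le R$, only accuracies $rR$ with $0<r<1$ are of interest.

**Theorem 2.4.** *Let $K$ be any kernel, $0\le\varepsilon<1/2$ and $\varepsilon/(1-\varepsilon)<r<1$. Put*
$$\tau=(1-\varepsilon)r-\varepsilon,\qquad \beta=\frac{(1-\varepsilon)\tau}{(1-\tau^2)\operatorname{artanh}\tau}.$$

*(i) Run (1.2) with $\beta\lambda$ in place of $\lambda$ and with $\eta_t=1/(\beta\lambda(t+1))$, and let $\tilde f_t=(1+1/t)f_{t+1}$. For every $\rho\in\mathcal P_\infty$, every $\varepsilon$-contamination and every $T\ge1$,*
$$\mathbb P\Big(\sup_{t\ge T}\|\tilde f_t-f_\lambda^\sigma\|_K>rR\Big)\le2(1-\tau^2)^{T/2}.\tag{2.10}$$

*(ii) Every estimator based on $T$ observations satisfies*
$$\sup\,\mathbb P\big(\|\hat f-f_\lambda^\sigma\|_K>rR\big)\ge\frac{(1-\tau^2)^{(T+1)/2}}{2\sqrt{2(T+1)}},\tag{2.11}$$
*where the supremum is over $\rho\in\mathcal P_\infty$ and all $\varepsilon$-contaminations. If instead $0<r\le\varepsilon/(1-\varepsilon)$, this supremum is at least $1/2$.*

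*(iii) If the algorithm in (i) is run with $\beta=1$, then for every $r>2\varepsilon$ the probability in (2.10) is at most $2\exp\{-T(r-2\varepsilon)^2/2\}$.*

**Remark 2.** By (i) and (ii), the smallest worst-case failure probability is $\exp\{-T(I+o(1))\}$, where
$$I=-\tfrac12\log\Big(1-\big((1-\varepsilon)r-\varepsilon\big)_+^2\Big),\qquad 0<r<1.$$
The algorithm in (iii) needs no knowledge of $T$, $r$ or $\varepsilon$. For $\varepsilon=0$, its exponent $r^2/2$ is equivalent to $I$ as $r\to0$, and its mean square error is at most $R^2/T$ at every time $T$, by (3.11) with $c=0$.

Now we compare these bounds with the general theory. For $\eta_t=1/(\lambda t)$, the stochastic gradients in (1.2) have norm at most $2\kappa\sigma$. The estimates of [6, Section 2.1] and [7, Lemma 1] then give mean square errors $4R^2/T$ and $16R^2/T$, respectively. Theorem 2.2 gives the optimal value $R^2/(1+\sqrt T)^2$.

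At confidence $1-\delta$, Proposition 1 of [7] bounds the squared error by $4R^2(624\log(\log T/\delta)+1)/t$ for all $t\le T$. Bounds of this type over an infinite horizon are proved in [9], with constants that are not sharp. Theorem 2.4(iii) gives $2R^2\log(2/\delta)/T$ for all $t\ge T$, and by (2.11) no estimator admits a smaller leading constant than $2$.

## 3. Proofs

We drop the subscript $K$ from norms and inner products, and write
$$\mu=f_\lambda^\sigma,\qquad g(f,z)=\lambda^{-1}\psi(y-f(x))K_x,\qquad g_t=g(f_t,z_t).$$
Then $\|g(f,z)\|\le R$, and (1.2) reads $f_{t+1}=(1-a_t)f_t+a_tg_t$. The functional in (1.1) is continuous and strongly convex. It is Gâteaux differentiable by dominated convergence, since $|\psi|\le\sigma$. Hence $\mu$ exists and is the unique solution of
$$\mu=\int_Zg(\mu,z)\,d\rho.\tag{3.1}$$

**Lemma 3.1.** *Let $\rho\in\mathcal P_M$ and $f\in\mathcal H_K$. Then*
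$$\int_Z\langle f-\mu,g(f,z)\rangle\,d\rho\le\langle f-\mu,\mu\rangle,\tag{3.2}$$
$$\|g(f,z)\|^2+2p\langle f,g(f,z)\rangle\le R_M^2\qquad\text{whenever }|y|\le M,\tag{3.3}$$
$$\|\mu\|^2\le R_M^2/\max\{1+2p,q\}.\tag{3.4}$$

*Proof.* Since $\psi$ is increasing,
$$\langle f-\mu,g(f,z)-g(\mu,z)\rangle=\lambda^{-1}(f(x)-\mu(x))\big(\psi(y-f(x))-\psi(y-\mu(x))\big)\le0.$$
Integrating and using (3.1) gives (3.2). For $M=\infty$, the other two claims follow from $\|g\|\le R$ and (3.1).

Let $M<\infty$. We have $\psi^2=H\circ V_\sigma$, where $H(v)=\sigma^2\big(1-(1+v/\sigma^2)^{-2}\big)$ is concave on $[0,\infty)$ and $H'(V_\sigma(M))=2\ell^3$. For $|y|\le M$ and $u\in\mathbf R$, convexity gives
$$V_\sigma(y-u)+u\psi(y-u)\le V_\sigma(y)\le V_\sigma(M).\tag{3.5}$$
Therefore
$$\psi(y-u)^2\le\psi(M)^2+2\ell^3\big(V_\sigma(y-u)-V_\sigma(M)\big)\le\psi(M)^2-2\ell^3u\psi(y-u).$$
Take $u=f(x)$, multiply by $\kappa^2/\lambda^2$ and use $\|K_x\|\le\kappa$. This proves (3.3).

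By (3.1), Jensen's inequality and (3.3), $\|\mu\|^2\le R_M^2-2p\|\mu\|^2$. By (3.1), (3.5) and $V_\sigma\ge0$,
$$\lambda\|\mu\|^2=\int_Z\mu(x)\psi(y-\mu(x))\,d\rho\le V_\sigma(M)\le M\psi(M)=\lambda R_M^2/q.$$
These two estimates give (3.4). □

The next lemma reduces a step in a Hilbert space to a scalar inequality. The use of $\cosh$ of the norm goes back to Pinelis [10]. Here the increment is not centered, and its mean is controlled in one direction only.

**Lemma 3.2.** *Let $s,\beta>0$, $0\le\varepsilon<1$ and $A\in\mathbf R$ satisfy*
$$\cosh s+\big((1-\varepsilon)m+\varepsilon\big)\sinh s\le e^{A+s\beta m}\qquad\text{for all }m\in[-1,1].\tag{3.6}$$
*Let $U,\nu\in\mathcal H_K$ with $\|\nu\|\le1$. Let $g$ be a random vector with $\|g\|\le1$ and $\mathbb E\langle U,g\rangle\le(1-\varepsilon)\langle U,\nu\rangle+\varepsilon\|U\|$. Then*
$$\mathbb E\cosh(s\|U+g\|)\le e^A\cosh(s\|U+\beta\nu\|).$$
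*Condition (3.6) holds in particular for $\beta=1$ and $A=s^2/2+2\varepsilon s$.*

*Proof.* If $U=0$, the left side is at most $\cosh s$, and $\cosh s\le e^A$ by (3.6) with $m=0$.

Otherwise put $n=\|U\|$, $\zeta=\langle U,g\rangle/n$ and $m=\langle U,\nu\rangle/n$. Then $\zeta,m\in[-1,1]$ and
$$\|U+g\|^2\le n^2+2n\zeta+1=\tfrac{1+\zeta}2(n+1)^2+\tfrac{1-\zeta}2(n-1)^2.$$
The function $v\mapsto\cosh(s\sqrt v)$ is increasing and convex on $[0,\infty)$, because its power series has nonnegative coefficients. Hence
$$\cosh(s\|U+g\|)\le\cosh(sn)\cosh s+\zeta\sinh(sn)\sinh s.$$
Since $\mathbb E\zeta\le m':=(1-\varepsilon)m+\varepsilon$, we obtain
$$\mathbb E\cosh(s\|U+g\|)\le\tfrac12e^{sn}(\cosh s+m'\sinh s)+\tfrac12e^{-sn}(\cosh s-m'\sinh s).$$
Note that $-m'\le(1-\varepsilon)(-m)+\varepsilon$. Applying (3.6) at $m$ and at $-m$ bounds the right side by $e^A\cosh(s(n+\beta m))$. Finally, $|n+\beta m|=|\langle U/n,U+\beta\nu\rangle|\le\|U+\beta\nu\|$.

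For the last assertion, Hoeffding's lemma [11] for a $\{-1,1\}$-valued variable with mean $m'$ gives $\cosh s+m'\sinh s\le e^{sm'+s^2/2}$, and $m'\le m+2\varepsilon$. □

The lower bounds use the following distributions. Let $M<\infty$, and let $\xi_1,\dots,\xi_N\in X$ satisfy
$$K(\xi_i,\xi_j)=k^2\delta_{ij}\qquad\text{for some }k>0.\tag{3.7}$$
For $N=1$, every kernel has such a point with $k$ arbitrarily close to $\kappa$. For any $N$ distinct points, (3.7) holds with $k=\kappa$ for the kernel $\kappa^2\prod_{j=1}^d(1-|x^{(j)}-x'^{(j)}|/h)_+$ when $h$ is small.

For $m\in[-1,1]^N$, let $\rho_m$ be the law under which $x$ is uniform on these points and, given $x=\xi_i$, the output is $\pm M$ with probabilities $(1\pm m_i)/2$. The vectors $e_i=K_{\xi_i}/k$ are orthonormal.

**Lemma 3.3.** *Under $\rho_m$ we have $\mu=\sum_{i=1}^N\phi(m_i)e_i$, where $\phi$ is a bounded odd function satisfying*
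$$\phi(v)\ge\gamma v\quad(0\le v\le1),\qquad \gamma=\frac{k\psi(M)}{N\lambda+k^2\ell}.$$

*Proof.* By (3.1), $\mu$ lies in the span of the $e_i$, and $u=\mu(\xi_i)=k\langle\mu,e_i\rangle$ solves
$$\frac{N\lambda}{k^2}u=\frac{1+m_i}2\psi(M-u)-\frac{1-m_i}2\psi(M+u).$$
The left side increases in $u$ and the right side decreases, so the root is unique. It is an odd function of $m_i$. Comparing the two sides at $u=0$ and $u=M$ shows that it lies in $[0,M)$ when $m_i\ge0$.

Since $\psi(v)/v$ decreases on $(0,\infty)$, we then have $\psi(M-u)\ge\ell(M-u)$ and $\psi(M+u)\le\ell(M+u)$. Thus $N\lambda u/k^2\ge\ell(m_iM-u)$, which is the inequality $u/k\ge\gamma m_i$. □

The next proof uses the prior of Hodges and Lehmann [12] for a binomial proportion.

**Lemma 3.4.** *If (3.7) holds, then*
$$\mathcal R_T(K,M)\ge\frac{k^2\psi(M)^2}{(\lambda+k^2\ell/N)^2(\sqrt N+\sqrt T)^2}.\tag{3.8}$$

*Proof.* Let $c=\sqrt{T/N}$. Draw $m_1,\dots,m_N$ independently with $(1+m_i)/2\sim\mathrm{Beta}(c/2,c/2)$, so that $\mathbb Em_i^2=1/(1+c)$. Then draw the sample from $\rho_m$.

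Let $n_i$ be the number of observations at $\xi_i$, and let $\zeta_i$ be the sum of their signs $y_t/M$. The count $n_i$ is independent of $m$ and has mean $c^2$. The posterior law of $(1+m_i)/2$ is $\mathrm{Beta}\big(\frac{c+n_i+\zeta_i}2,\frac{c+n_i-\zeta_i}2\big)$. Therefore
$$J_i=(n_i+c)m_i-\zeta_i$$
has conditional mean zero given the sample. Given $m$ and $n_i$, it has mean $cm_i$ and variance $n_i(1-m_i^2)$. Hence
$$\mathbb EJ_i^2=c^2\,\mathbb Em_i^2+c^2\,\mathbb E(1-m_i^2)=c^2.$$

For any estimator with finite Bayes risk, Lemma 3.3 gives
$$\mathbb E\big[(\phi(m_i)-\langle\hat f,e_i\rangle)J_i\big]=c\,\mathbb E[m_i\phi(m_i)]\ge\frac{c\gamma}{1+c}.$$
By the Cauchy–Schwarz inequality, $\mathbb E(\phi(m_i)-\langle\hat f,e_i\rangle)^2\ge\gamma^2/(1+c)^2$. By Bessel's inequality, the Bayes risk is at least $N\gamma^2/(1+c)^2$, which is the right side of (3.8). □

### 3.1. Proof of Theorem 2.1

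*Proof.* Put $D_0=1$, $D_t=\prod_{j\le t}(1-a_j)^{-1}$ and $v_t=a_tD_t=D_t-D_{t-1}$. Then $w_0=1/D_T$ and $w_t=v_t/D_T$. The vectors $F_t=D_tf_{t+1}$ satisfy $F_0=0$ and $F_t=F_{t-1}+v_tg_t$. Define
$$\chi_t=1-\frac{pa_t}{1-a_t}\in[0,1],\qquad L_0=0,\qquad L_t=\chi_tD_{t-1}=D_{t-1}-pv_t,$$
$$S_t=F_t-L_t\mu,\qquad \Delta_t=L_{t-1}-L_t+\chi_tv_t.$$

Expanding the square and using (3.3), we get
$$\begin{aligned}\|S_t\|^2&=\|F_{t-1}-L_t\mu\|^2+2v_t\langle D_{t-1}f_t-L_t\mu,g_t\rangle+v_t^2\|g_t\|^2\\&\le\|F_{t-1}-L_t\mu\|^2+2v_tL_t\langle f_t-\mu,g_t\rangle+v_t^2R_M^2.\end{aligned}$$
By (3.2) and $0\le L_t\le D_{t-1}$,
$$L_t\,\mathbb E_t\langle f_t-\mu,g_t\rangle\le\chi_t\langle F_{t-1}-D_{t-1}\mu,\mu\rangle\le\chi_t\langle F_{t-1}-L_t\mu,\mu\rangle.$$
Completing the square gives
$$\mathbb E_t\|S_t\|^2\le\|S_{t-1}+\Delta_t\mu\|^2+v_t^2R_M^2.$$
Use Minkowski's inequality and the bound $\sqrt{(u+u')^2+v^2}\le\sqrt{u^2+v^2}+u'$ for $u,u'\ge0$. Induction from $S_0=0$ yields
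$$(\mathbb E\|S_T\|^2)^{1/2}\le R_MD_TW_T+\|\mu\|\sum_{t=1}^T|\Delta_t|.\tag{3.9}$$

Since $v_1\le1$, we have $|\Delta_1|=\chi_1(1-v_1)=1-(1+p)v_1+pv_1^2$. For $t\ge2$,
$$\Delta_t=(1+p)(v_t-v_{t-1})-pv_t^2/D_{t-1}.$$
Also $v_T-v_1+\sum_{t=2}^T|v_t-v_{t-1}|=2\sum_{t=2}^T(v_t-v_{t-1})_+$ and $D_T-L_T=(1+p)v_T$. Consequently,
$$\sum_{t=1}^T|\Delta_t|+(1+p)v_T\le D_TB_T(p),\qquad D_T(f_{T+1}-\mu)=S_T-(1+p)v_T\mu.\tag{3.10}$$
Together with (3.9), this proves (2.1).

For (2.2), regard $\rho$ as an element of $\mathcal P_\infty$ and use the same definitions with $p=0$. With $U_t=D_{t-1}(f_t-\mu)$, we have $S_t=U_t+v_tg_t$ and $U_t+v_t\mu=S_{t-1}+\Delta_t\mu$.

Let $h>0$. By (3.2), Lemma 3.2 applies conditionally with $U=U_t/(v_tR)$, $g=g_t/R$, $\nu=\mu/R$, $s=hv_tR$, $\beta=1$ and $\varepsilon=0$. Since $\cosh(u+u')\le e^{|u'|}\cosh u$, it gives
$$\mathbb E_t\cosh(h\|S_t\|)\le\exp\big\{h^2v_t^2R^2/2+h|\Delta_t|\,\|\mu\|\big\}\cosh(h\|S_{t-1}\|).$$
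Iterating and applying Markov's inequality, we obtain for $u>0$
$$\mathbb P\Big(\|S_T\|>u+\|\mu\|\sum_{t=1}^T|\Delta_t|\Big)\le2\exp\{-hu+h^2R^2D_T^2W_T^2/2\}.$$
Choose $u=RD_TW_T\sqrt{2\log(2/\delta)}$ and $h=u/(RD_TW_T)^2$. Then (3.10) gives (2.2).

The upper bound in (2.3) follows from (2.1). For the lower bound, let $M<\infty$ and take $\rho_m$ with $m=0$ and $k=\kappa$, so that $\mu=0$. If $x_1,\dots,x_T$ are distinct, then $f_t(x_t)=0$ for every $t\le T$. In that case the $g_t$ are orthogonal with norm $R_M$, and $f_{T+1}=\sum_tw_tg_t$ has norm $R_MW_T$. The probability of this event tends to one as $N\to\infty$. The case $M=\infty$ follows by letting $M$ increase. □

### 3.2. Proof of Corollary 2.1

*Proof.* Since $\lambda\le1$ and $C\ge2+\kappa^2$, Theorem 2.1 applies. Let $\Pi_t=\prod_{j=t+1}^T(1-a_j)$. For $t\ge1$,
$$w_t=\Pi_t-\Pi_{t-1},\qquad w_t^2=\frac{a_t}{2-a_t}(\Pi_t^2-\Pi_{t-1}^2).$$
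Fix $\omega\in(\alpha+\theta,1)$ and put $n=T-\lceil T^\omega\rceil$. Uniformly in the stated parameters, $a_n/a_T\to1$ and $\Pi_n\le\exp\{-T^{\omega-\alpha-\theta}/C\}=o(a_T)$. Splitting the sum at $n$ gives
$$\frac{a_T}2(1-\Pi_n^2)\le W_T^2\le\frac{a_n}{2-a_n}+\Pi_n^2.$$
Thus $W_T^2=(1+o(1))a_T/2$.

Next, $w_t\ge w_{t-1}$ holds for $t\ge2$ exactly when $1/a_t-1/a_{t-1}\le1$. By concavity of $t^\theta$, once this holds it holds at all later times. Hence $\sum_{t=2}^T(w_t-w_{t-1})_+\le w_T=a_T$.

Splitting at $n$ and using $pa_t/(1-a_t)\le1$, we bound the last term of $B_T(p)$ by $\Pi_n+2pa_n$. Therefore $B_T(p)\le2\Pi_n+2(1+2p)a_n$. By (3.4),
$$\frac{B_T(p)\|\mu\|}{R_M}\le2\Pi_n+2\sqrt{a_n}\sqrt{(1+2p)a_n}=o(\sqrt{a_T}),$$
because $(1+2p)a_n\le(1+2\kappa^2)\eta_n\to0$. By (2.1) and (2.3), the supremum in (2.4) equals $(1+o(1))R_M^2a_T/2$, as claimed. □

### 3.3. Proof of Theorem 2.2

*Proof.* Let $c\ge0$ and $\eta_t=1/(\lambda(t+1+c))$. Then $(t+1+c)f_{t+1}=(t+c)f_t+g_t$. Define
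$$S_t=(t+1+c)f_{t+1}-(t+c)\mu,\qquad U_t=(t+c)(f_t-\mu).$$
We have $S_0=-c\mu$, $S_t=U_t+g_t$ and $S_{t-1}=U_t+\mu$. Since $U_t$ is a positive multiple of $f_t-\mu$, (3.2) gives
$$\mathbb E_t\|S_t\|^2\le\|U_t\|^2+2\langle U_t,\mu\rangle+R^2=\|S_{t-1}\|^2+R^2-\|\mu\|^2.$$
Taking expectations, summing over $t$ and dividing by $(T+c)^2$, we obtain
$$\mathbb E\Big\|\frac{T+1+c}{T+c}f_{T+1}-\mu\Big\|^2\le\frac{TR^2+(c^2-T)\|\mu\|^2}{(T+c)^2}.\tag{3.11}$$
For $c=\sqrt T$, the right side is $R^2/(1+\sqrt T)^2$ for every $\rho$. This proves the upper bound for the estimator (2.6).

Conversely, Lemma 3.4 with $N=1$ and $k\to\kappa$ gives, for every finite $M$,
$$\mathcal R_T(K,\infty)\ge\mathcal R_T(K,M)\ge\frac{R_M^2}{(1+q)^2(1+\sqrt T)^2}.$$
As $M\to\infty$, we have $R_M\to R$ and $q\to0$, which proves (2.5). The same display gives (2.7), since $R_M^2=R^2/(1+\sigma^2/M^2)$. □

### 3.4. Proof of Theorem 2.3

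*Proof.* Take $a_t=1/(t+b)$. Since $b\ge\max\{1,p\}$, Theorem 2.1 applies. Here $w_0=b/(T+b)$ and $w_1=\dots=w_T=1/(T+b)$, so
$$(T+b)B_T(p)=b+p\sum_{t=0}^{T-1}\frac1{t+b}\le b\big(2+\log(1+T/b)\big).$$
By (3.4), $\|\mu\|\le R_M/\sqrt b$. Thus (2.1) gives
$$(\mathbb E\|f_{T+1}-\mu\|^2)^{1/2}\le R_M\frac{\sqrt T+\sqrt b\,\big(2+\log(1+T/b)\big)}{T+b}.$$
As $T/b\to\infty$, the right side is $(1+o(1))R_M/\sqrt T$. Since $\log(1+u)\le\sqrt u$, it is always at most $2R_M(\sqrt T+\sqrt b)/(T+b)\le R_M\sqrt{8/(T+b)}$.

Lemma 3.4 with $k=\kappa$ shows that, for every $N\ge1$,
$$\sup_K\mathcal R_T(K,M)\ge\frac{R_M^2}{(1+q/N)^2(\sqrt N+\sqrt T)^2}.$$
For $N=\lceil b\rceil\le2b$, the denominator is at most $12(T+b)$. For $N=\lceil\sqrt{bT}\rceil$, it is $(1+o(1))T$ as $T/b\to\infty$. This proves both lower bounds. □

### 3.5. Proof of Theorem 2.4

*Proof.* For any $\beta>0$, the algorithm in (i) satisfies $\beta(t+1)f_{t+1}=\beta tf_t+g_t$. Put
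$$S_0=0,\qquad S_t=\beta t(\tilde f_t-\mu),\qquad U_t=\beta t(f_t-\mu).$$
Then $S_t=U_t+g_t$ and $S_{t-1}=U_t+\beta\mu$. Use (3.2) for the component $\rho$ and $\|g_t\|\le R$ for the component $Q_t$. This gives
$$\mathbb E_t\langle U_t,g_t\rangle\le(1-\varepsilon)\langle U_t,\mu\rangle+\varepsilon R\|U_t\|.$$

Suppose that $s$ and $A$ satisfy (3.6) and that $s\beta r>A$. By Lemma 3.2, applied to $U_t/R$, $g_t/R$ and $\mu/R$, the process
$$Y_t=e^{-tA}\cosh(s\|S_t\|/R)$$
is a nonnegative supermartingale with $Y_0=1$. If $\|\tilde f_t-\mu\|>rR$ for some $t\ge T$, then $Y_t\ge\frac12e^{T(s\beta r-A)}$. Ville's maximal inequality, $\mathbb P(\sup_tY_t\ge u)\le1/u$, therefore gives
$$\mathbb P\Big(\sup_{t\ge T}\|\tilde f_t-\mu\|>rR\Big)\le2e^{-T(s\beta r-A)}.\tag{3.12}$$

For (i), take $s=\operatorname{artanh}\tau$ and the stated $\beta$. Since $(1-\varepsilon)m+\varepsilon=(1-\varepsilon)(m+r)-\tau$,
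$$\cosh s+\big((1-\varepsilon)m+\varepsilon\big)\sinh s=\sqrt{1-\tau^2}\,\big(1+s\beta(m+r)\big)\le\sqrt{1-\tau^2}\,e^{s\beta(m+r)}.$$
Thus (3.6) holds with $A=s\beta r+\frac12\log(1-\tau^2)$, and (3.12) becomes (2.10).

For (iii), use (3.12) with $\beta=1$, $s=r-2\varepsilon$ and $A=s^2/2+2\varepsilon s$.

For (ii), fix $m\in(r,1)$ and apply Lemma 3.3 with $N=1$. Choose $k$ close to $\kappa$ and $M$ large, so that $\gamma m>rR$. The targets of $\rho_m$ and $\rho_{-m}$ are then more than $2rR$ apart.

Put $\tau_m=((1-\varepsilon)m-\varepsilon)_+$. There is $m'\in[-1,0]$ with $\tau_m=(1-\varepsilon)m+\varepsilon m'$, so
$$\rho_{\pm\tau_m}=(1-\varepsilon)\rho_{\pm m}+\varepsilon\rho_{\pm m'}$$
are admissible contaminations. No output is within $rR$ of both targets. Hence the two failure probabilities have sum at least
$$\Omega_T=\sum_{\mathbf z}\min\big\{\rho_{\tau_m}^{\otimes T}(\mathbf z),\rho_{-\tau_m}^{\otimes T}(\mathbf z)\big\}.$$

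Summing out the last coordinate shows that $\Omega_{T+1}\le\Omega_T$. Let $n\in\{T,T+1\}$ be even, and retain in $\Omega_n$ only the samples with equally many signs of each kind. Then
$$\Omega_T\ge\binom n{n/2}2^{-n}(1-\tau_m^2)^{n/2}\ge\frac{(1-\tau_m^2)^{n/2}}{\sqrt{2n}}\ge\frac{(1-\tau_m^2)^{(T+1)/2}}{\sqrt{2(T+1)}}.$$
One of the two failure probabilities is at least $\Omega_T/2$. Letting $m\downarrow r$ proves (2.11). If $r\le\varepsilon/(1-\varepsilon)$, then $\tau_m\to0$ and $\Omega_T\to1$, which gives the bound $1/2$. □

## 4. Discussions

- The analyses in [3, 6, 7] follow the distance $\|f_t-f_\lambda^\sigma\|_K$ and bound the whole stochastic gradient, including the regularization term. We follow the distance to a slightly shrunken multiple of $f_\lambda^\sigma$. Each step then costs only $R^2-\|f_\lambda^\sigma\|_K^2$, as it would when averaging independent vectors in a ball. Writing the iterate as an average of past loss gradients is familiar from [13]. The value $(1+\sqrt T)^{-2}$ is the classical minimax risk for the mean of a $\{-1,1\}$-valued variable [12]. The new point is that the nonlinear, infinite dimensional problem (1.1) is no harder, even for a one-pass method.

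- The closest lower bound for step size selection that we know is in [8]. It matches the upper bound within a factor of $32$ for smooth strongly convex problems. Exact worst-case results for the objective value of stochastic gradient methods on smooth convex problems were recently obtained in [14, 15], where optimality is among step size schedules. Optimality in Theorem 2.2 is among all estimators.

- An optimal failure exponent for a stochastic subgradient method, quadratic in the accuracy, is obtained in [16] in a different oracle model. The exponent in Theorem 2.4 is not quadratic and includes contamination. Its least favourable pair follows Huber's approach to robust testing [17]. The choice of $\beta$ is in the spirit of the affine estimators of linear functionals in [18].

- The upper bounds in Theorems 2.2 and 2.4 use only (3.2), $\|g_t\|\le R$ and $\|\mu\|\le R$. They therefore hold, with $R=G/\lambda$, for minimizing $\Phi+\frac\lambda2\|\cdot\|^2$ on a separable Hilbert space whenever $\Phi$ is convex and has unbiased stochastic subgradients of norm at most $G$. Smoothness is not needed, so the Huber, absolute value and hinge losses are covered. Our lower bounds show that the risk (2.5) and the exponent $I$ are optimal for this class as a whole.

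- Our results concern the sample error, as does Theorem 2.2 of [3]. Optimal rates for learning the regression function by robust online algorithms, under regularity assumptions, are proved in [19]. That problem has a different target, and we make no claim about it.

## 5. Conclusions

With suitable step sizes and a scalar correction of its output, the regularized online algorithm with the loss $V_\sigma$ is exactly minimax for the sample error at every sample size. With a suitable regularization parameter, it also attains the optimal error exponent at every accuracy and contamination level.

Two questions remain. For a fixed finite $M$, we have determined the minimax error over the worst kernel up to absolute constants and asymptotically, but not exactly for each $T$. Also, for fixed $r$ and $\varepsilon$, the bounds (2.10) and (2.11) have the same exponent but differ by a factor of order $\sqrt T$.

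## References

1. N. Aronszajn, Theory of reproducing kernels, *Trans. Amer. Math. Soc.*, **68** (1950), 337–404.
2. B. Sheng, H. Zhu, The convergence rate of semi-supervised regression with quadratic loss, *Appl. Math. Comput.*, **321** (2018), 11–24.
3. S. Wang, Convergence of online learning algorithm with a parameterized loss, *AIMS Mathematics*, **7** (2022), 20066–20084.
4. S. Smale, Y. Yao, Online learning algorithms, *Found. Comput. Math.*, **6** (2006), 145–170.
5. Y. Ying, D. Zhou, Online regularized classification algorithms, *IEEE Trans. Inform. Theory*, **52** (2006), 4775–4788.
6. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro, Robust stochastic approximation approach to stochastic programming, *SIAM J. Optim.*, **19** (2009), 1574–1609.
7. A. Rakhlin, O. Shamir, K. Sridharan, Making gradient descent optimal for strongly convex stochastic optimization, arXiv:1109.5647.
8. P. H. Nguyen, L. M. Nguyen, M. van Dijk, Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD, arXiv:1810.04723.
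9. T. Pham, A. Rinaldo, P. Sarkar, Time-uniform concentration bounds for iterative algorithms, arXiv:2511.18273.
10. I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.*, **22** (1994), 1679–1706.
11. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.*, **58** (1963), 13–30.
12. J. L. Hodges, E. L. Lehmann, Some problems in minimax point estimation, *Ann. Math. Statist.*, **21** (1950), 182–197.
13. S. Shalev-Shwartz, Y. Singer, N. Srebro, A. Cotter, Pegasos: primal estimated sub-gradient solver for SVM, *Math. Program.*, **127** (2011), 3–30.
14. B. Grimmer, Q. Shen, Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization, arXiv:2610.42048.
15. L. Condat, P. Richtárik, Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent, arXiv:2611.32428.
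16. B. P. G. van Parys, A stochastic subgradient method with optimal failure exponent, arXiv:2609.37425.
17. P. J. Huber, A robust version of the probability ratio test, *Ann. Math. Statist.*, **36** (1965), 1753–1758.
18. A. Juditsky, A. Nemirovski, Nonparametric estimation by convex programming, *Ann. Statist.*, **37** (2009), 2278–2300.
19. Z. Guo, A. Christmann, L. Shi, Optimality of robust online learning, arXiv:2304.10060.
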